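# How Many Anchors Does KL Loss Need? Optimal Exponents for Non-negative Matrices of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Conical hull algorithms for NMF approximate a matrix by non-negative combinations of a few of its own columns, called anchors. Kumar and Sindhwani extended these algorithms to Bregman divergences and proved them correct on exactly separable data. We determine how well any choice of $k$ anchors can do when the data is only assumed to be non-negative and of fixed rank $r$.

For KL divergence and $r\ge4$, the worst-case relative error is $k^{-4/(r-2)}$ up to logarithmic factors, however large the matrix and however small its entries. This is the rate of the squared Frobenius loss, and the square of the bound that classical polytope approximation gives for KL. It holds for every $\beta$-divergence with $\beta\ge1$. Our examples show that KL is the limit: the rate is polynomially slower for $0<\beta<1$, and no bound exists for Itakura-Saito divergence. At rank three and $\beta\ge1$, the optimal exponent is $\min\{4,1+2\beta\}$.

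## 1 Introduction

Non-negative matrix factorization (NMF) approximates $\mathbf X\in\mathbb R_+^{m\times n}$ by a product $\mathbf{WH}$ of non-negative matrices with small inner dimension. Anchor methods take $\mathbf W=\mathbf X_A$, a subset of the columns of $\mathbf X$. They are usually justified by *separability*, the assumption that a few columns generate the cone of all the others [10, 2].

Kumar and Sindhwani [16] extended the XRAY algorithms [17] to $\ell_1$ and Bregman losses, and proved that they select true anchors on exactly separable data. They also applied anchor selection to text exemplars and to low-rank video backgrounds, where separability is not guaranteed. Already at rank three, every column can be an extreme ray of the data cone. So what is the best guarantee that any selection rule can offer on low-rank data, and how does it depend on the loss?

We study the Bregman divergences with $\phi''(t)=t^{\beta-2}$, known as $\beta$-divergences [12]:
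$$D_\beta(x,y)=\int_y^x(x-t)\,t^{\beta-2}\,dt .$$
For vectors and matrices we sum over entries. The values $\beta=2,1,0$ give half the squared Frobenius loss, generalized KL divergence and Itakura-Saito (IS) divergence. The worst-case relative error of $k$ anchors is
$$\mathcal E_\beta(r,k)=\sup_{\mathbf X}\ \inf_{|A|\le k,\ \mathbf H\ge0}\ \frac{D_\beta(\mathbf X,\mathbf X_A\mathbf H)}{\sum_{ij}\mathbf X_{ij}^\beta}.$$
The supremum is over non-zero, non-negative matrices of any size and of rank at most $r$. For IS we take the entries to be positive.

The table lists our results. Constants depend only on $r$ and $\beta$, and $\widetilde\Theta$ hides powers of $\log k$.

| Loss | Rank | $\mathcal E_\beta(r,k)$ |
|---|---|---|
| $\beta\ge1$, including KL | $r\ge4$ | $\widetilde\Theta(k^{-4/(r-2)})$ |
| $\beta\ge1$, including KL | $r=3$ | $\widetilde\Theta(k^{-\min\{4,1+2\beta\}})$ |
| $0<\beta<1$ | $r\ge4$ | $\Omega(k^{-\alpha})$ for an explicit $\alpha<4/(r-2)$ |
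| IS | $r\ge3$ | $\infty$ |

The main work is the upper bound in the first row. It holds for every column separately, and for KL it can be attained by repeated calls to the exact projection step of [16]. The lower bounds apply to all anchor methods regardless of running time. They do not apply to factorizations with unrestricted $\mathbf W$.

**Related Work:** Robustness results for separable NMF [2, 13] assume that the data is close to a separable matrix. Sparse hull algorithms [5, 20] compete with the best small subset under Euclidean or angular error.

The closest results to ours are those of Dudley [11] and Bronshteyn and Ivanov [7], refined in [4, 18]. A suitably centered convex body $K\subset\mathbb R^d$ contains a polytope with $k$ vertices that contains $(1-t)K$, where $t=O_d(k^{-2/(d-1)})$. With $d=r-1$, this gives error $O(t)$ for $\ell_1$ and $O(t^2)$ for squared Frobenius loss, so the case $\beta=2$ of the table is classical. For KL it gives $O(t)$. Comparing KL with a quadratic gives $O(t^2)$ only with a constant that depends on how small the entries are. To our knowledge, no uniform exponent better than $2/(r-2)$ was known for KL.

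Our proof borrows several ideas. Covering a body by local ellipsoids appears in [1], and playing primal volumes against polar volumes appears in [3]. We take our ellipsoids from a self-concordant barrier [19]. We also use the log-Laplace transform as in Klartag [15], and the determinant expansion behind volume sampling [9]. The new ingredient is the pair of measures in Lemmas 3.4 and 3.5, and the inequality between them.

## 2 Geometric Intuition

After normalization, the columns span a polytope $K$ of dimension $d=r-1$, and each row is a non-negative affine function on $K$. The classical construction moves every point a distance $t$ towards the center. A row with value $s$ at that point then pays about $t^2/(s+t)$ in KL loss. This is of order $t^2$ for large $s$, but of order $t$ near the zero set of the row. A point on a flat face may therefore have to move *along* the face. The right direction depends on all the rows that nearly vanish there, and the number of rows is unbounded.

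We let a barrier choose the direction. Each column is projected into the interior of $K$ by minimizing its loss plus a small multiple of the barrier. We cover the projections by small ellipsoids, called cells, each of which costs a constant number of anchors.

The gradient of the barrier maps disjoint cells to disjoint sets in the dual space. We construct one measure on $K$ and another on the dual space, both of polylogarithmic total mass. For error $\varepsilon$ and $d\ge3$, the two masses of each cell have product at least of order $\varepsilon^{(d-1)/2}$. By Cauchy–Schwarz, there is room for only about $\varepsilon^{-(d-1)/4}$ cells.

## 3 Anchor Approximation with $\beta\ge1$

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $r$ and $\beta$, and $a\asymp b$ if this holds in both directions. For symmetric matrices the order is the semidefinite order. The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $e_1,\dots,e_d$ is the standard basis. Fix $\beta\ge1$ and $0<\varepsilon\le1/2$, and put $L=\log(1/\varepsilon)$.

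Matrices of rank at most two are reproduced exactly by at most two anchors. We therefore assume that $\mathbf X$ has rank $r=d+1\ge3$, and we discard zero rows and columns.

**Normalization:** Scale the columns to have unit $\beta$-norm. By Carathéodory's theorem and non-negativity, every convex combination of them has norm at least $1/(r+1)$. Separating their hull from the open ball of this radius gives a vector $p$ of dual norm one with $p^T\mathbf X_j\ge1/(r+1)$ for all $j$.

Rescale the columns so that $p^T\mathbf X_j=1$, and let $K$ be their convex hull. It has dimension $d$, and its points have $\beta$-norm between $1$ and $r+1$. By John's theorem, we can choose affine coordinates in which $B\subseteq K\subseteq dB$. The $i$th entry of the point with coordinates $z$ is then $m_if_i(z)$, where
$$m_i>0,\qquad f_i(z)=1-\langle u_i,z\rangle,\qquad |u_i|\le1,\qquad 0\le f_i\le d+1\ \text{ on }K .$$
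Put $\mu_i=m_i^\beta$. We append $d$ auxiliary rows with $u=e_a/(2d)$ and $\mu=1$. Including these, $\sum_i\mu_i\lesssim1$.

Let $\gamma=1$ if $d\ge3$, and $\gamma=\min\{\beta,3/2\}$ if $d=2$. For $x\in K$ and $z\in\operatorname{int}K$, define
$$\Delta(x,z)=\sum_i\mu_iD_\gamma(f_i(x),f_i(z)),\qquad G(z)=\sum_i\mu_if_i(z)^{\gamma-2}u_iu_i^T .$$
The auxiliary rows ensure that $G(z)\gtrsim I$.

The integral formula gives $D_\beta\lesssim D_\gamma$ on $[0,d+1]^2$. It also gives $D_\gamma(a,b)\le b^{\gamma-2}(a-b)^2$, because the absolute value of the integrand is largest at $t=b$. By homogeneity, the loss between the vectors represented by $x$ and $z$ satisfies
$$D_\beta(x,z)\lesssim\Delta(x,z)\le(x-z)^TG(z)(x-z).\tag{1}$$

**The Barrier:** Nesterov and Nemirovskii [19, Chapter 2] proved that $K$ has a self-concordant barrier $F$ with parameter $\nu=O(d)$. This is a convex $C^3$ function on $\operatorname{int}K$ that has a positive definite Hessian and tends to infinity at the boundary. Write
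$$\xi(z)=\nabla F(z),\quad Q(z)=\nabla^2F(z),\quad \|v\|_z^2=v^TQ(z)v,\quad (\|w\|_z^*)^2=w^TQ(z)^{-1}w .$$
We use the following standard properties.

* **(B1)** If $\|y-z\|_z=t<1$, then $y\in\operatorname{int}K$ and $(1-t)^2Q(z)\preceq Q(y)\preceq(1-t)^{-2}Q(z)$.
* **(B2)** We have $\|\xi(z)\|_z^*\le\sqrt\nu$, and $\langle\xi(z),y-z\rangle\le\nu$ for all $y\in K$.

Let $\theta=1/(10d)$. The *cell* and the *dual cell* of $z$ are
$$C_z=\{y:\|y-z\|_z\le\theta\},\qquad C_z^*=\xi(z)+E_z,\quad\text{where } E_z=\{\eta:\|\eta\|_z^*\le\theta/10\}.$$
Their volumes are constant multiples of $(\det Q(z))^{-1/2}$ and $(\det Q(z))^{1/2}$. Let $\tau(z)^2$ be the largest eigenvalue of $Q(z)$.

**Lemma 3.1.** *For every $z\in\operatorname{int}K$:*

*(a) $C_z^*\subseteq\xi(C_z)$. Hence disjoint cells have disjoint dual cells.*

*(b) $\langle w,y'-y\rangle\lesssim1$ for all $w\in C_z^*$, $y\in C_z$ and $y'\in K$.*

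*(c) $Q(z)\gtrsim I$ and $\tau(z)\asymp1+|\xi(z)|$.*

*(d) $f_i(z)\gtrsim1/\tau(z)$, and $f_i\le2f_i(z)$ on $C_z$, for every $i$.*

*Proof.* (a) Let $\eta\in E_z$. On $C_z$ the Hessian is at least $Q(z)/4$. So the function
$$F(y)-F(z)-\langle\xi(z)+\eta,y-z\rangle$$
vanishes at $z$ and is at least $\theta^2/8-\theta^2/10>0$ on the boundary of $C_z$. It has an interior minimizer $y$, at which $\xi(y)=\xi(z)+\eta$. The second claim follows because $\xi$ is injective.

(b) Write $w=\xi(y'')$ with $y''\in C_z$. By (B2), $\langle w,y'-y''\rangle\le\nu$ and $\langle w,y''-y\rangle\le2\theta(\sqrt\nu+1)$.

(c) By (B1), the unit ellipsoid at $z$ lies in $dB$, so $Q(z)\succeq I/d^2$. By (B2), $|\xi(z)|\le\sqrt\nu\,\tau(z)$. For the other direction, (b) with $y=z$ and $y'\in B$ gives $|w|\le C+\langle w,z\rangle$ on $C_z^*$. Adding this for $w=\xi(z)\pm\eta$ gives $|\eta|\le C+d|\xi(z)|$ on $E_z$. The largest value of $|\eta|$ there is $\theta\tau(z)/10$.

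(d) Since $f_i\ge0$ on the unit ellipsoid at $z$, we have $\|u_i\|_z^*\le f_i(z)$. This gives the upper bound. It also gives $|u_i|\le\tau(z)f_i(z)$, so $1=f_i(z)+\langle u_i,z\rangle\le(1+d\tau(z))f_i(z)$. ∎

**Projection Step:** For each column $x$, choose a minimizer $z\in\operatorname{int}K$ of $\Delta(x,z)+\varepsilon F(z)$. Let $Z$ be the set of these projections.

**Lemma 3.2.** *The projection $z$ of a column $x$ satisfies*
$$(x-z)^TG(z)(x-z)\le\nu\varepsilon,\qquad \xi(z)\xi(z)^T\preceq\frac\nu\varepsilon G(z),\qquad\tau(z)\lesssim\frac1\varepsilon .$$

*Proof.* Stationarity reads $\varepsilon\xi(z)=G(z)(x-z)$. Taking the inner product with $x-z$ and using (B2) proves the first claim. The second follows by Cauchy–Schwarz for the form $G(z)$. For the third,
$$\varepsilon\langle\xi(z),z\rangle=\sum_i\mu_if_i(z)^{\gamma-2}\big(f_i(z)-f_i(x)\big)\big(1-f_i(z)\big).$$
A term is at most $\mu_i$ if $f_i(z)\le1$, and at most $d(d+1)\mu_i$ otherwise. Since $B\subseteq K$, (B2) gives $|\xi(z)|\le\nu+\langle\xi(z),z\rangle\lesssim1/\varepsilon$. Now apply Lemma 3.1(c). ∎

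**Selection Step:** Choose a maximal subset $Z_0\subseteq Z$ whose cells are pairwise disjoint. For each $z\in Z_0$, the $2d$ points $z\pm\frac12Q(z)^{-1/2}e_a$ lie in $K$. Write each as a convex combination of at most $d+1$ columns, and put those columns in $A$.

**Lemma 3.3.** *We have $|A|\lesssim|Z_0|$, and some $\mathbf H\ge0$ satisfies $D_\beta(\mathbf X_j,\mathbf X_A\mathbf H_j)\lesssim\varepsilon\|\mathbf X_j\|_\beta^\beta$ for all $j$.*

*Proof.* Clearly $|A|\le2d(d+1)|Z_0|$. The cell of any $z\in Z$ meets the cell of some $z_0\in Z_0$. Applying (B1) twice gives
$$\|z-z_0\|_{z_0}\le\theta+\frac{\theta}{(1-\theta)^2}\le\frac1{2\sqrt d}.$$
So $z$ lies in the hull of the $2d$ points chosen for $z_0$, and hence in the hull of the anchors. Now use (1) and Lemma 3.2, and undo the column scaling. ∎

It remains to bound $|Z_0|$. For the rest of this section let $d\ge3$, so that $\gamma=1$. We first construct the measure on $K$.

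**Lemma 3.4.** *There is a continuous positive definite matrix function $\Gamma$ on $K$ with $\int_K\det\Gamma\lesssim L^d$ such that, for all $z\in Z$, $y\in C_z$ and $i$,*
$$\Gamma(y)\gtrsim I,\qquad\Gamma(y)\gtrsim\frac{u_iu_i^T}{f_i(z)},\qquad\Gamma(y)\gtrsim\frac{Q(z)}{\tau(z)}.\tag{2}$$

*Proof.* Let $h(w)=\max_{y\in K}\langle w,y\rangle$, and define
$$\Phi_\sigma(y)=\sigma\log\int_B\exp\Big(\frac{\langle w,y\rangle-h(w)}\sigma\Big)\,dw .$$
Let $W$ be a random vector whose density $\pi$ is proportional to the integrand. Then $\nabla\Phi_\sigma=\mathbb EW\in B$ and $\nabla^2\Phi_\sigma=\operatorname{Cov}(W)/\sigma$.

Let $\Phi$ be the sum of the $\Phi_\sigma$ over $\sigma=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $4d$, and put $\Gamma=\nabla^2\Phi$. The map $\nabla\Phi$ is injective and takes values in a ball of radius $O(L)$. A change of variables proves the integral bound.

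We claim that for $y\in K$, a unit vector $v$, and $s\ge\varepsilon$,
$$h(v)-\langle v,y\rangle\le s\quad\Longrightarrow\quad\Gamma(y)\gtrsim vv^T/s.\tag{3}$$
The hypothesis always holds with $s=2d$, so we may assume $s\le2d$. Take the term with $s\le\sigma<2s$. The density $\pi$ is log-concave and largest at $0$, and $\pi(v)\ge\pi(0)/e$. Hence, for $a\in\{0,v\}$ and $w\in B$,
$$\pi\big((w+a)/2\big)\ge\sqrt{\pi(w)\pi(a)}\ge e^{-1/2}\pi(w).$$
Both $W/2$ and $(W+v)/2$ therefore have density at most $2^d\sqrt e\,\pi$. Their second moment matrices about $\mathbb EW$ are $\lesssim\operatorname{Cov}(W)$. The two vectors differ by $v/2$, so $vv^T\lesssim\operatorname{Cov}(W)$. This proves (3).

Taking $s=2d$ gives the first bound in (2).

For the second, suppose $u_i\ne0$. For $y'\in K$ we have $\langle u_i,y'-y\rangle\le f_i(y)\le2f_i(z)$. Also $f_i(z)\gtrsim\varepsilon$, by Lemmas 3.1(d) and 3.2. So (3) applies with $v=u_i/|u_i|$ and $s=Cf_i(z)/|u_i|$. The bound follows because $|u_i|\le1$.

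For the third, let $w\in C_z^*$ be non-zero. Then $|w|\lesssim\tau(z)\lesssim1/\varepsilon$. By Lemma 3.1(b), (3) applies with $v=w/|w|$ and $s=C/|w|$, and gives $\Gamma(y)\gtrsim ww^T/\tau(z)$. Sum this over $w=\xi(z)\pm\frac\theta{10}Q(z)^{1/2}e_a$. ∎

We will combine (2) with the following observation. If $\Gamma\gtrsim b_ab_a^T$ for $a=1,\dots,d$, then summing gives
$$\det\Gamma\gtrsim\det(b_1,\dots,b_d)^2.\tag{4}$$

The measure on the dual space is concentrated near subspaces spanned by a few of the vectors $u_i$.

**Lemma 3.5.** *There is a measure $\Psi$ on $\mathbb R^d$ of total mass $\lesssim L^{d-1}$ such that, for all $z\in Z$ and $y\in C_z$,*
$$\Psi(C_z^*)\,\det\Gamma(y)\gtrsim\varepsilon^{(d-1)/2}\sqrt{\det Q(z)}.\tag{5}$$

*Proof.* Let $R=C/\varepsilon$ for a sufficiently large constant $C$. We use two families of measures.

First, let $\mathbf i=(i_1,\dots,i_{d-2})$ be a sequence of rows with linearly independent vectors. Let $P_t$ be the orthogonal projection onto $\{u_{i_1},\dots,u_{i_t}\}^\perp$, with $P_0=I$. Let $\psi_{\mathbf i}$ be the measure on $RB$ with density
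$$\frac1{(1+|P_{d-2}w|)^2}\prod_{t=0}^{d-3}\frac1{1+|P_tw|}.$$
In the Gram–Schmidt coordinates of the sequence, $|P_tw|\ge|w_{t+1}|$. Each of the first $d-2$ coordinates thus contributes a factor $O(L)$ to the mass, and the last two together contribute another. So $\psi_{\mathbf i}$ has mass $\lesssim L^{d-1}$.

Second, let $J$ be a set of at most $d-1$ rows with linearly independent vectors. Let $\chi_J$ be the image of the measure $\prod_{i\in J}dc_i/(1+|c_i|)$ on $[-R,R]^J$ under the map $c\mapsto\sum_{i\in J}c_iu_i/|u_i|$. For empty $J$ this is the unit mass at zero. Again the mass is $\lesssim L^{d-1}$.

Write $\mu_{\mathbf i}$ and $\mu_J$ for the products of the corresponding row weights, and set
$$\Psi=\sum_{\mathbf i}\mu_{\mathbf i}\psi_{\mathbf i}+\sum_J\mu_J\chi_J .$$
Since $\sum_i\mu_i\lesssim1$, the total mass is as claimed.

Now fix $z$ and $y$, and drop them from the notation for $Q,G,\xi,\tau,f_i,E$ and $\Gamma$. Define the constants
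$$\delta_0=\frac1{8d^d},\qquad\kappa=\frac{\theta\,\delta_0^{3/2}}{20d\sqrt\nu}.$$

*Case 1: $\kappa^2Q\preceq G/\varepsilon$.* Given $i_1,\dots,i_t$, choose a unit vector $v_t$ orthogonal to $u_{i_1},\dots,u_{i_t}$ that maximizes $v^TQv$. Call the maximum $\tau_t^2$. Then $\tau_0=\tau$ and $\tau_t\gtrsim1$.

Every $w\in C_z^*$ has $\|w\|_z^*\lesssim1$, so $|P_tw|\lesssim\tau_t$. In particular $C_z^*\subseteq RB$, and
$$\psi_{\mathbf i}(C_z^*)\gtrsim\frac{\sqrt{\det Q}}{\tau_0\tau_1\cdots\tau_{d-3}\,\tau_{d-2}^2}.$$

The vector $\eta=Qv_{d-2}/\tau_{d-2}$ satisfies $\eta\eta^T\preceq Q$ and $|P_{d-2}\eta|\ge\langle\eta,v_{d-2}\rangle=\tau_{d-2}$. Apply (4) to the $d-2$ vectors $u_{i_t}/\sqrt{f_{i_t}}$, the vector $\eta/\sqrt\tau$, and a unit vector orthogonal to all of them. Since $|P_tu_{i_{t+1}}|\ge|\langle u_{i_{t+1}},v_t\rangle|$, we get
$$\det\Gamma\gtrsim\frac{\tau_{d-2}^2}{\tau}\prod_{t=0}^{d-3}\frac{\langle u_{i_{t+1}},v_t\rangle^2}{f_{i_{t+1}}}.$$
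When we multiply the last two bounds, $\tau_{d-2}^2$ cancels. Therefore
$$\frac{\Psi(C_z^*)\det\Gamma}{\sqrt{\det Q}}\gtrsim\frac1\tau\sum_{\mathbf i}\prod_{t=0}^{d-3}\frac{\mu_{i_{t+1}}\langle u_{i_{t+1}},v_t\rangle^2}{f_{i_{t+1}}\,\tau_t}.$$
The product vanishes on dependent sequences, so we may sum over all sequences.

We sum the indices from last to first. The sum over $i_{t+1}$ gives $v_t^TGv_t/\tau_t$. By $G\gtrsim I$ and the assumption of this case,
$$v_t^TGv_t\gtrsim\max\{1,\varepsilon\tau_t^2\}\ge\sqrt\varepsilon\,\tau_t .$$
So each of the $d-3$ sums with $t\ge1$ contributes $\gtrsim\sqrt\varepsilon$. The sum with $t=0$, which is present because $d\ge3$, combines with the factor $1/\tau$ to give $v_0^TGv_0/\tau^2\gtrsim\varepsilon$. This proves (5).

*Case 2: $\kappa^2Q\not\preceq G/\varepsilon$.* Put $M=G/\varepsilon+\kappa^2Q$. Some eigenvalue of $\kappa^2Q$ relative to $G/\varepsilon$ exceeds one, so $\det M\ge2\det(G/\varepsilon)$. Lemmas 3.1 and 3.2 give
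$$I/\varepsilon\lesssim M\lesssim I/\varepsilon^2,\qquad\xi^TM^{-1}\xi\le\nu,\qquad\det M\gtrsim\tau^2\varepsilon^{-(d-1)}.\tag{6}$$
The last bound holds because the largest eigenvalue of $M$ is at least $\kappa^2\tau^2$.

The matrix $M$ is a sum of *row terms* $\mu_iu_iu_i^T/(\varepsilon f_i)$ and $d$ *barrier terms* $\kappa^2Q^{1/2}e_ae_a^TQ^{1/2}$. Write each non-zero term as $\omega_jb_jb_j^T$ with $b_j^TM^{-1}b_j=1$. Then $\omega_j\le1$ and $\sum_j\omega_j=d$. For a set $S$ of $d$ terms, put
$$\omega_S=\prod_{j\in S}\omega_j,\qquad V_S=\frac{|\det(b_j:j\in S)|}{\sqrt{\det M}}\le1 .$$
The Cauchy–Binet formula says that $\sum_S\omega_SV_S^2=1$.

Call $S$ *good* if it contains a barrier term, all its barrier terms have $\omega_j\ge\delta_0$, and $V_S\ge\delta_0$. The sets violating these three conditions contribute at most $1/2$, $\delta_0d^d$ and $\delta_0^2d^d$ to the sum, respectively. Hence
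$$\sum_{S\text{ good}}\omega_S\ge1/4.\tag{7}$$

Fix a good set $S$. Let $J$ be its set of rows, and let $U$ be the span of their vectors. We use coordinates in the basis $(b_j)_{j\in S}$. By Cramer's rule and Hadamard's inequality, each coordinate of a vector $w$ is at most $(w^TM^{-1}w)^{1/2}/\delta_0$ in absolute value. So the coordinates of $\xi$ are bounded by $\sqrt\nu/\delta_0$, and those of points of $E$ by $1/(\kappa\delta_0)$.

Let $\xi'\in U$ be obtained from $\xi$ by deleting its barrier coordinates. A barrier vector in $S$ has $\|b_j\|_z^*\le\kappa/\sqrt{\delta_0}$. Our choice of $\kappa$ thus gives $\|\xi-\xi'\|_z^*\le\theta/20$, and
$$\xi'+\tfrac12(E\cap U)\subseteq C_z^*.$$

In these coordinates, $E$ lies in a bounded cube and has volume $\gtrsim\sqrt{\det Q/\det M}$. Among parallel sections of an ellipsoid, the central one is the largest. By Fubini's theorem, $E\cap U$ therefore has $|J|$-dimensional volume $\gtrsim\sqrt{\det Q/\det M}$.

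By (6), $1\lesssim|b_j|\lesssim1/\varepsilon$. On the bounded range of coordinates $t_j$ in question, $\chi_J$ therefore has density $\prod_{j\in J}|b_j|/(1+|b_j||t_j|)\gtrsim1$. We conclude that
$$\chi_J(C_z^*)\gtrsim\sqrt{\det Q/\det M}.\tag{8}$$
This includes empty $J$, where $0\in C_z^*$ and $M\succeq\kappa^2Q$.

Finally, (2) gives $\Gamma\gtrsim(\varepsilon\omega_j/\mu_j)b_jb_j^T$ for the row terms of $S$, and $\Gamma\gtrsim b_jb_j^T/\tau$ for its barrier terms. There is at least one barrier term, and for any further ones we use $1/\tau\gtrsim\varepsilon$. By (4),
$$\mu_J\det\Gamma\gtrsim\omega_S\,\varepsilon^{d-1}\tau^{-1}\det M .$$
Multiply this by (8) and sum over good sets. Each $J$ arises from at most $2^d$ of them. By (7) and (6),
$$\frac{\Psi(C_z^*)\det\Gamma}{\sqrt{\det Q}}\gtrsim\varepsilon^{d-1}\tau^{-1}\sqrt{\det M}\gtrsim\varepsilon^{(d-1)/2}.\qquad∎$$

We can now count the cells.

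**Theorem 3.1.** *Let $r\ge4$, $\beta\ge1$ and $0<\varepsilon\le1/2$. For every non-negative matrix $\mathbf X$ of rank at most $r$, there are a set $A$ and a matrix $\mathbf H\ge0$ with*
$$|A|\lesssim\varepsilon^{-(r-2)/4}\log^r(1/\varepsilon),\qquad D_\beta(\mathbf X_j,\mathbf X_A\mathbf H_j)\le\varepsilon\|\mathbf X_j\|_\beta^\beta\quad\text{for all }j .$$

*Proof.* Suppose the rank is exactly $r$. Integrating (5) over $C_z$ gives $\Psi(C_z^*)\int_{C_z}\det\Gamma\gtrsim\varepsilon^{(d-1)/2}$. The cells of $Z_0$ are disjoint, and so are their dual cells. By Cauchy–Schwarz,
$$|Z_0|\,\varepsilon^{(d-1)/4}\lesssim\sum_{z\in Z_0}\Big(\Psi(C_z^*)\int_{C_z}\det\Gamma\Big)^{1/2}\le\Big(\Psi(\mathbb R^d)\int_K\det\Gamma\Big)^{1/2}\lesssim L^{d-1/2}.$$
Apply Lemma 3.3, with $\varepsilon$ reduced by a constant factor. Smaller ranks satisfy stronger bounds, by the same argument or by Theorem 4.1 below. ∎

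**Remarks:**

(1) For $\beta=1$, Lemma 3.2 bounds Pearson's divergence $\sum_i(x_i-y_i)^2/y_i$. The theorem therefore also holds for this larger loss.

(2) For KL, the anchors can be found without computing the barrier. We combine the projection step of [16] with the reweighting method of [8, 6]. Let $k$ be the bound in Theorem 3.1, let $A^\star$ be a set achieving it, and give each column weight one.

In each round, let $A$ consist of a column basis of $\mathbf X$ and $O(rk\log2k)$ columns sampled by weight. Project every column exactly onto their cone. The basis makes all losses finite. Stop if every column meets the bound of the theorem. Otherwise take a column $x$ that fails, with projection $y$, and form the selection vector $g=(x-y)/y$ of [16], with $g_i=-1$ where $y_i=0$.

Optimality gives $g^T\mathbf X_A\le0$ and $g^Ty=0$. The cone of $A^\star$ contains a better approximation $y^\star$ of $x$, and convexity forces $g^Ty^\star>0$. So the set $\{j:g^T\mathbf X_j>0\}$ misses $A$ and meets $A^\star$.

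If this set carries at most a $1/(2k)$ fraction of the weight, double its weights. By the net theorem for halfspaces [14], the sample meets all heavier halfspaces with probability at least $1/2$. After $t$ doublings we have $2^{t/k}\le ne^{t/(2k)}$, so the expected number of rounds is $O(k\log n)$. We do not claim that the original XRAY selection rule attains the optimal exponent.

## 4 Anchor Approximation at Rank Three

Case 1 of Lemma 3.5 needs $d\ge3$, and the exponent is indeed different in the plane.

**Theorem 4.1.** *Let $\beta\ge1$ and $0<\varepsilon\le1/2$. For every non-negative matrix of rank at most three, the column-wise loss bound of Theorem 3.1 holds for a set $A$ with*
$$|A|\lesssim\varepsilon^{-1/\min\{4,1+2\beta\}}\log^3(1/\varepsilon).$$

We prove this in the Appendix. Together with the next section, it shows that at rank three the KL error decays like $k^{-3}$, up to logarithms, while the squared Frobenius error decays like $k^{-4}$.

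## 5 Worst-case Examples

All our lower bounds come from slicing small caps off a ball and placing the data on their rims.

Let $d=r-1\ge2$ and $0<\delta\le\rho\le1/10$. Take a maximal $3\rho$-separated set $u_1,\dots,u_N$ on the unit sphere of $\mathbb R^d$, so that $N\asymp\rho^{-(d-1)}$. The *rim* of $u_a$ is the set of unit vectors at distance $\rho$ from it. Its center is $c_a=(1-\rho^2/2)u_a$, and its radius is between $\rho/2$ and $\rho$.

On each rim, place $\asymp(\rho/\delta)^{d-2}$ points at mutual distance at least $\delta$. If $\delta=\rho$, place exactly one. Altogether we have $n\asymp\rho^{-1}\delta^{-(d-2)}$ points, and they are $\delta$-separated.

The column of a point $z$ consists of the $N$ entries
$$f_a(z)=1-\rho^2/2-\langle u_a,z\rangle,$$
together with $N$ copies of each of the $2d$ entries $2\pm z_i$. On the sphere, $f_a(z)=(|z-u_a|^2-\rho^2)/2$. So $f_a$ vanishes on its own rim and is at least $3\rho^2/2$ on the others. The matrix is non-negative and has rank at most $r$. Every column satisfies $\sum_i\mathbf X_{ij}^\beta\asymp N$.

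If $z$ is not an anchor, its approximation is $\lambda$ times the column of a point $y$, where $\lambda\ge0$ and $y$ is in the hull of the other data points. Let $\operatorname{err}(z)$ be its loss divided by $N$.

**Lemma 5.1.** *For $\beta>0$, every non-anchor $z$ satisfies*
$$\operatorname{err}(z)\gtrsim\min\{1,(\lambda-1)^2+|z-y|^2\},\tag{9}$$
$$\operatorname{err}(z)\gtrsim\delta^4+\min\{\delta^4\rho^{-2},\ \rho^{d-1}\delta^{2\beta}\}.\tag{10}$$

*Proof.* For $s\in[1,3]$ and $t\ge0$, we have $D_\beta(s,t)\gtrsim\min\{1,(s-t)^2\}$. The squared errors in the entries $2\pm z_i$ sum to $8d(\lambda-1)^2+2|z-\lambda y|^2$. Since $|z-y|\le|z-\lambda y|+|\lambda-1|$, this proves (9).

Every other data point $z'$ has $\langle z,z-z'\rangle\ge\delta^2/2$. Hence
$$\langle z,z-y\rangle\ge\delta^2/2,\tag{11}$$
which together with (9) gives the term $\delta^4$.

If $z$ is on the rim of $u_a$, then
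$$\langle z,z-y\rangle=\langle z-c_a,z-y\rangle+(1-\rho^2/2)f_a(y)\le\rho|z-y|+f_a(y).$$
So $|z-y|\ge\delta^2/(4\rho)$ or $f_a(y)\ge\delta^2/4$. In the first case, and whenever $\lambda<1/2$, use (9). Otherwise row $a$ has loss $(\lambda f_a(y))^\beta/\beta\gtrsim\delta^{2\beta}$. Dividing by $N$ completes the proof. ∎

**Theorem 5.1.** *For $k\ge2$:*

*(a) If $\beta\ge1$, then $\mathcal E_\beta(r,k)\gtrsim k^{-4/(r-2)}$ for $r\ge4$, and $\mathcal E_\beta(3,k)\gtrsim k^{-\min\{4,1+2\beta\}}$.*

*(b) If $0<\beta<1$ and $r\ge4$, then $\mathcal E_\beta(r,k)\gtrsim k^{-\alpha}$, where*
$$\alpha=\frac{4(r-2+\beta)}{(r-1)(r-2)+2(1-\beta)}<\frac4{r-2}.$$

*(c) $\mathcal E_1(4,k)\gtrsim k^{-2}\log k$. Thus the logarithms in Theorem 3.1 cannot be removed altogether.*

*(d) $\mathcal E_0(r,k)=\infty$ for $r\ge3$.*

*Proof.* In each part, choose $\rho$ so that $2k\le n\lesssim k$. At least half the columns are then non-anchors, so it suffices to bound $\operatorname{err}(z)$ from below.

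(a) Take $\delta=\rho\asymp k^{-1/(d-1)}$ in (10). The first term is $\rho^4$. For $d=2$, the second is $\rho^{1+2\beta}$.

(b) Take $\delta=\rho^{(d+1)/(4-2\beta)}\le\rho$, which equates the two terms of the minimum in (10). Then
$$n\asymp\rho^{-\frac{d(d-1)+2(1-\beta)}{4-2\beta}},\qquad\operatorname{err}(z)\gtrsim\rho^{\frac{4(d-1+\beta)}{4-2\beta}}.$$
Eliminating $\rho$ gives the exponent $\alpha$. It increases strictly with $\beta$ and equals $4/(r-2)$ at $\beta=1$.

(c) Take $\delta=\rho\asymp k^{-1/2}$, with $\rho$ below a small constant, and put $\Lambda=\log(1/\rho)$. By (9), we may assume that $|\lambda-1|$ and $|z-y|$ are at most $\rho^2\Lambda\le1/2$.

Consider a row $a$ for which $t=|u_a-z|$ lies between $\rho$ and $1/(8\Lambda)$. We have $f_a(z)\le t^2/2$. By (11),
$$f_a(y)-f_a(z)\ge\rho^2/2-t\rho^2\Lambda\ge3\rho^2/8 .$$
Therefore $\lambda f_a(y)-f_a(z)\ge3\rho^2/16-\rho^2\Lambda t^2/2\ge\rho^2/8$. Since $D_1(s,s+h)\ge h^2/(2(s+h))$, this row has loss $\gtrsim\rho^4/t^2$.

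By maximality of the separated set, $\gtrsim s^2/\rho^2$ rows have $t\in[s,2s)$ whenever $20\rho\le s\le1/(16\Lambda)$. There are $\gtrsim\Lambda$ disjoint ranges of this form, and each contributes $\gtrsim\rho^2$. Dividing by $N\asymp\rho^{-2}$ gives $\operatorname{err}(z)\gtrsim\rho^4\Lambda$.

(d) Take $\delta=\rho$ and add $\eta\in(0,1)$ to every entry. The rows remain affine in $z$, so the rank remains at most $r$. Let $z$ be a non-anchor on the rim of $u_a$.

If $\lambda\le\sqrt\eta$, an entry of size at least one is approximated by at most $4\sqrt\eta$. Otherwise the entry $\eta$ in row $a$ is approximated by at least $\sqrt\eta\,\rho^2$. The IS loss $s/t-\log(s/t)-1$ tends to infinity as $s/t$ tends to zero or to infinity. Let $\eta\to0$. ∎

## 6 Conclusion and Future Work

We have determined the optimal exponent of anchor approximation for non-negative matrices of every fixed rank, under every $\beta$-divergence with $\beta\ge1$. From rank four onwards, the Frobenius exponent is attainable for $\beta\ge1$ and fails for $0\le\beta<1$. It remains open to find the exact exponent for $0<\beta<1$, the exact power of the logarithm for KL, and the worst-case rate of the unmodified XRAY-KL rule.

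## Appendix A: Anchor Approximation at Rank Three

Let $d=2$ and $\gamma=\min\{\beta,3/2\}$. We keep the notation of Section 3, where Lemmas 3.1–3.3 were proved for this case too.

For each power of two $T$, let $Z_T$ be the set of $z\in Z_0$ with $T\le\tau(z)<2T$. A non-empty class has $1\lesssim T\lesssim1/\varepsilon$, so there are $O(L)$ of them.

**Lemma A.1.** *For every row $i$ and every $0<s\le4$, the number of $z\in Z_T$ with $f_i(z)\le s$ is $\lesssim L\sqrt{sT}$.*

*Proof.* Let $\Omega$ be the union of the cells of these points, and assume it is non-empty. On $\Omega$ we have $f_i\le2s$ and $|\xi|\lesssim T$, by Lemma 3.1 and (B1).

Rotate coordinates so that the first axis is orthogonal to $u_i$. The projection of $\Omega$ onto the second axis has length $O(s)$. This is immediate if $s\ge1/4$. If $s<1/4$, then $\langle u_i,y\rangle\ge1/2$ on $\Omega$, so $|u_i|\ge1/4$ and the claim follows from $0\le f_i\le2s$.

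On a chord of $K$ parallel to the first axis, (B2) bounds $|\xi_1|$ by $\nu$ divided by the distance to the nearer endpoint. Combining this with $|\xi_1|\lesssim T$ and integrating gives
$$\int_\Omega(1+|\xi_1|)\lesssim sL .$$
The change of variables $w=\xi(y)$ gives
$$\int_\Omega\frac{\det Q}{1+|\xi_1|}\le\int_{|w|\le CT}\frac{dw}{1+|w_1|}\lesssim TL .$$
By Cauchy–Schwarz, $\int_\Omega\sqrt{\det Q}\lesssim L\sqrt{sT}$. By (B1), each of the disjoint cells contributes $\gtrsim1$ to this integral. ∎

*Proof of Theorem 4.1.* Taking $s=3$ in Lemma A.1 gives $|Z_T|\lesssim L\sqrt T$.

For a second bound, take traces in the middle inequality of Lemma 3.2. Together with $\tau\asymp1+|\xi|$ and $G\gtrsim I$, this gives
$$\varepsilon T^2\lesssim\sum_i\mu_if_i(z)^{\gamma-2}\qquad\text{for }z\in Z_T .$$
Sum over $z\in Z_T$. For each row, group the points by the dyadic interval $(s/2,s]$ that contains $f_i(z)$. By Lemma 3.1(d), only the $O(L)$ values with $1/T\lesssim s\le4$ occur. Lemma A.1 and $\gamma\le3/2$ give
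$$\varepsilon T^2|Z_T|\lesssim\sum_ss^{\gamma-2}L\sqrt{sT}\lesssim L^2T^{2-\gamma}.$$
Hence $|Z_T|\lesssim L^2T^{-\gamma}/\varepsilon$.

Multiplying this by the $2\gamma$th power of the first bound gives $|Z_T|^{1+2\gamma}\lesssim L^{2+2\gamma}/\varepsilon$. Summing over the classes, we obtain $|Z_0|\lesssim L^3\varepsilon^{-1/(1+2\gamma)}$. Since $1+2\gamma=\min\{4,1+2\beta\}$, the theorem follows from Lemma 3.3, with $\varepsilon$ reduced by a constant factor. ∎
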